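# Calibrated learning of Nash equilibria in polynomially many rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite game played repeatedly by myopic players, each of whom replies to a public forecast of the others' actions. Kakade and Foster showed that if the forecasts are deterministic and weakly calibrated, most of them are approximate Nash equilibria. The known bounds on the number of rounds are exponential in the number of actions, and the forecasts are not guaranteed to converge. We construct a forecasting strategy that does not know the utilities, is weakly calibrated on every sequence of actions, and removes both limitations. For example, in every $m\times m$ game, however the best replies are chosen, the Nash gaps of its forecasts sum to $O(m^2)$ over the whole infinite play. This is optimal up to a factor of $m^{o(1)}$. If the game has finitely many equilibria, the forecasts and the players' empirical frequencies converge to one of them. For logit players we obtain similar conclusions for the mixed actions actually played. The proof applies Vovk's method of defending forecasts against just the law of probability that a given goal requires, and adds an argument based on the fixed-point index.

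## 1 Introduction

In the simplest model of learning in games, the players look at the past, form a forecast of the next round, and reply to it. The forecast depends on past actions alone, and each player knows only her own utility. One would like the forecasts to agree with what is played and to approach a Nash equilibrium.

The classical forecast is the empirical frequency. It gives fictitious play, which can cycle [22]. Foster and Vohra [9] used calibrated forecasts instead and obtained correlated equilibria. Kakade and Foster [18] made the forecasts public, deterministic and weakly calibrated. If the players use continuous approximate best replies, most of these forecasts are approximate Nash equilibria. Foster and Hart [7, 8] developed this result further, with conclusions about the mixed actions played in most rounds.

This line of work leaves two questions which, to our knowledge, have remained open.

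1. *Can calibrated learning reach a Nash equilibrium in polynomially many rounds?* The existing proofs calibrate on a fine grid or on all Lipschitz functions, and their bounds are exponential in the number of actions. Hazan and Kakade [15] gave evidence against computationally efficient weak calibration, but their argument does not limit the number of rounds. Polynomial rates are known when the goal is only a correlated equilibrium [21].
2. *Can it converge?* The existing theorems permit infinitely many bad forecasts, and permit the good ones to move among different equilibria forever.

We answer the first question positively for all finite games, with a nearly optimal bound for two players. We answer the second positively for all games with finitely many equilibria. Corollaries 1–3 give concrete forms of the results.

Two other lines of work are close to ours. In Jordan's Bayesian learning [17], beliefs approach the set of equilibria, at an asymptotically exponential rate if they tend to a regular one. That theory gives neither a bound uniform over games nor calibration on every sequence. In online inverse optimization one learns a utility from observed best replies [11], and regret bounds independent of the horizon are now known [4]. Related methods recommend correlated equilibria in unknown games [1]. Announcing an equilibrium of the estimated game is a natural route to a bound on the Nash gaps alone, but such announcements carry no guarantee as forecasts.

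Our method comes from Vovk [23], who combined defensive forecasting with expected loss minimization. His decision maker is thought of as having no influence on the observations. We use the method in the opposite situation, where the observations are the decisions. Throughout, we count rounds and place no limit on computation.

The results are stated in §2 and illustrated in §3. After an informal explanation in §4, we build the forecasting tools in §5 and give the proofs in §6. The strategy is summarized in §7, and §8 lists open questions.

## 2 Main results

There are $n$ players. Player $i$ has a finite action set $A_i$ with at most $m$ elements. Put $A:=\prod_i A_i$ and $\mathbf P:=\prod_i\Delta(A_i)$, where $\Delta(A_i)$ is the set of probability vectors on $A_i$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\delta_a$ for the point mass at $a$. The protocol is:

> FOR $t=1,2,\dots$:
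>
> &emsp;Forecaster announces $p_t=(p_t^1,\dots,p_t^n)\in\mathbf P$.
>
> &emsp;The players simultaneously announce $a_t^i\in A_i$, $i=1,\dots,n$.
>
> END FOR.

A *forecasting strategy* gives $p_t$ as a deterministic function of the past actions. Each player can therefore compute the forecasts herself, and no mediator is needed.

### Games

Let $u:A\to[0,1]$ be a possible utility of player $i$. Write $u(a,p^{-i})$ for her expected utility when she plays $a$ and the others play independently according to $p$. The *shortfall* of $a$ and the *gap* of $p$ are
$$
r_u(a,p):=\max_{b\in A_i}u(b,p^{-i})-u(a,p^{-i}),
\qquad
\bar r_u(p):=\sum_{a\in A_i}p^i(a)\,r_u(a,p).
$$
An action is a best reply when its shortfall is zero. In the game $(u_1,\dots,u_n)$, a profile $p$ is an *$\epsilon$-equilibrium* if $\bar r_{u_i}(p)\le\epsilon$ for all $i$. The *Nash gap*
$$
\operatorname{Gap}(p):=\sum_{i=1}^n\bar r_{u_i}(p)
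$$
vanishes exactly at the Nash equilibria.

Forecaster knows only a class $\mathcal U_i\subseteq[0,1]^A$ of possible utilities for each player, and this may be the class of all utilities. We say that $\mathcal U_i$ has *dimension at most $d$* if, for every integer $k\ge1$, there is a set $\mathcal N_k\subseteq[0,1]^A$ of size at most $2^{dk}$ that approximates every element of $\mathcal U_i$ to within $2^{-k}$ in the supremum norm. The class of all utilities has dimension at most $|A|$.

### The theorems

The first theorem makes no assumption about how the players behave.

**Theorem 1.** *Let $\mathcal U_1,\dots,\mathcal U_n$ have dimension at most $d$, where $d\ge m$. There is a forecasting strategy with the following properties for every sequence of actions and every player $i$.*

*(a) For all $u\in\mathcal U_i$ and all integers $T,s\ge1$,*
$$
\sum_{t=1}^T\bar r_u(p_t)\le(1+7\cdot2^{-s})\sum_{t=1}^T r_u(a_t^i,p_t)+300\,d\,s\,2^s. \tag{1}
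$$

*(b) The forecasts are weakly calibrated: for every continuous $\phi:\mathbf P\to\mathbb R$,*
$$
\frac1T\sum_{t=1}^T\phi(p_t)\,(\delta_{a_t^i}-p_t^i)\to0 .
$$
*Moreover, for all $T$,*
$$
\Bigl\|\sum_{t=1}^T(\delta_{a_t^i}-p_t^i)\Bigr\|\le23\sqrt{T(d+\ln T)}. \tag{2}
$$

The next two theorems concern the same strategy, in a game with $u_i\in\mathcal U_i$ for all $i$.

**Theorem 2.** *Suppose that every player always plays a best reply, breaking ties arbitrarily. Then*
$$
\sum_{t=1}^\infty\operatorname{Gap}(p_t)\le600\,nd, \tag{3}
$$
*and the distance from $p_t$ to the set of Nash equilibria tends to zero. If this set is finite, there is an equilibrium $p_\infty$ such that*
$$
p_t\to p_\infty,\qquad \frac1T\sum_{t=1}^T\delta_{a_t^i}\to p_\infty^i\quad(i=1,\dots,n).
$$

Almost every finite game has finitely many equilibria [26].

**Remark 1.** Under exact best replies, the mixed actions themselves need not approach an equilibrium. A strategy has only countably many possible forecasts, so in some variant of matching pennies nobody is ever indifferent, and play is always pure. This obstacle is well known [10, 17]. It is the reason for considering smooth replies.

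Player $i$ is a *logit player* with parameter $\lambda\ge0$ if, given the past, her action has the distribution $x_t^i:=\beta_{\lambda,u_i}(p_t)$, where
$$
\beta_{\lambda,u}(p)(a):=\frac{\exp(\lambda u(a,p^{-i}))}{\sum_{b\in A_i}\exp(\lambda u(b,p^{-i}))}.
$$
If all players are of this kind, possibly with different parameters, their replies define a map $\beta:\mathbf P\to\mathbf P$. Its fixed points are the *logit equilibria* [19]. Forecaster does not know the parameters.

**Theorem 3.** *There is an absolute constant $C$ such that, if player $i$ is a logit player with parameter $\lambda$, then for all $\gamma\in(0,1]$,*
$$
\mathbb E\,\#\{t\ge1:\|x_t^i-p_t^i\|>\gamma\}\le\frac{Cd}{\gamma^2}\ln^2\frac{2+\lambda}{\gamma}. \tag{4}
$$
*Suppose that all players are logit players who randomize independently, and that there are finitely many logit equilibria. Then, almost surely, $p_t$ and $x_t$ converge to the same logit equilibrium, and the empirical distribution of the action profiles converges to the corresponding product distribution.*

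### Limits

Two lower bounds follow from known results by simulation. The first shows that (3) is nearly optimal for two players, even if calibration is not required.

**Proposition 1.** *There is $\epsilon_0>0$ such that, for every forecasting strategy, in some $m\times m$ game with best replies none of the first $m^{2-o(1)}$ forecasts is an $\epsilon_0$-equilibrium.*

The second shows that a polynomial bound for the actual play, such as (4), cannot cover all Lipschitz replies. A game is *polymatrix* if each utility has the form $u_i(a)=\sum_{j\ne i}u_{ij}(a^i,a^j)$.

**Proposition 2.** *There are $\epsilon_1,c>0$ with the following property. Fix $\eta>0$. For every large even $n$ there is an $n$-player polymatrix game, with a number of actions independent of $n$, in which every forecasting strategy fails against some Lipschitz reply rules with shortfalls at most $\eta$: with probability at least $1/2$, none of the mixed profiles played in the first $2^{cn}$ rounds is an $\epsilon_1$-equilibrium.*

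## 3 Examples

### Two-player games

Take the class of all utilities, so that $d=m^2$.

**Corollary 1.** *In every $m\times m$ game with best replies, the Nash gaps of the forecasts sum to at most $1200m^2$. In particular, for every $\epsilon>0$, at most $1200m^2/\epsilon$ forecasts fail to be $\epsilon$-equilibria.*

Shapley's game has a unique equilibrium, so in that game both the forecasts and the marginal frequencies converge to it.

### Games with many players

Polymatrix utilities lie in a linear space of dimension $N\le nm^2$. By comparison of volumes, a $2^{-k}$-separated subset of its unit ball has at most $(1+2^{k+1})^N\le2^{3Nk}$ elements. Hence we can take $d=3nm^2$.

In a *graphical game of degree $q$*, a player's utility depends on her own action and on those of at most $q$ others. There are at most $n^q$ choices of these others, so we can take $d=m^{q+1}+q\log_2n$. Forecaster need not know the graph.

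**Corollary 2.** *With best replies, the Nash gaps sum to at most $1800n^2m^2$ in polymatrix games, and to at most $600n(m^{q+1}+q\log_2n)$ in graphical games of degree $q$.*

### Logit replies

A logit reply maximizes expected utility plus $1/\lambda$ times entropy, so its mean shortfall is at most $\lambda^{-1}\ln m$. Replacing $p_t$ by $x_t$ changes any shortfall by at most $\|x_t-p_t\|$. Applying (4) to each player with $\gamma=\epsilon/n$ gives the following.

**Corollary 3.** *Let all players be logit players with parameter $\lambda>0$, and let $\epsilon\in(0,1]$. The expected number of rounds, over the whole play, in which $x_t$ is not an $(\epsilon+\lambda^{-1}\ln m)$-equilibrium is at most*
$$
\frac{Cn^3d}{\epsilon^2}\ln^2\frac{n(2+\lambda)}{\epsilon}.
$$

## 4 Idea of the proofs

This section is informal and is not used later.

### The method

The method of [23] has three steps. First, prove that the goal would be reached if the forecasts were the true probabilities. Second, express the law of probability used in that proof as a continuous betting strategy for a fictitious gambler, Skeptic. Third, choose forecasts against which this strategy makes no money. Several laws can be enforced together by mixing the strategies.

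Here the first step is immediate. True probabilities put no mass on actions that are never played. If only best replies are played, a true forecast is therefore a Nash equilibrium.

### The law of probability

The law behind this observation is Lévy's conditional Borel–Cantelli lemma: if none of a sequence of events occurs, their conditional probabilities have a finite sum. We apply it to the event that a player's shortfall exceeds about $2^{-k}$.

The utility is unknown, but at this precision there are only $2^{O(dk)}$ candidates for it. Skeptic bets on all of them. This limits the total probability given to the event, over all rounds, to $d$ times a polynomial in $k$. Multiplying by $2^{-k}$ and summing over $k$ bounds the total gap by $O(d)$. Covers at every scale were also used by Dewasurendra to obtain regret $O(d)$ in inverse optimization; see the account in [4].

The shortfall is continuous in the forecast even though the best reply is not. This is why arbitrary tie-breaking causes no difficulty.

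### Convergence

Many forecasts may defeat Skeptic in a given round, and we need to choose among them so as to stay near one equilibrium. We arrange that Skeptic's bets change more and more slowly. We also spend a few rounds visiting forecasts that nearly defeat him.

If Forecaster never settled down, these visits would show that eventually no such forecasts exist away from the equilibria. The fixed-point index around each equilibrium would then stop changing. The indices sum to one, so near some equilibrium a suitable forecast would always be available, and Forecaster would settle there.

## 5 Defensive forecasting for several players

A *bet* is a tuple $S=(S^1,\dots,S^n)$ of continuous functions $S^i:A_i\times\mathbf P\to\mathbb R$ with
$$
\sum_{a\in A_i}p^i(a)S^i(a,p)=0\quad\text{for all }p\in\mathbf P. \tag{5}
$$
Put $V_S(p):=\max_{i,a}S^i(a,p)$, which is nonnegative by (5). Call $p$ *safe* if $V_S(p)=0$. Define a continuous map $\Psi_S:\mathbf P\to\mathbf P$ by
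$$
\Psi_S(p)^i(a):=\frac{p^i(a)+S^i(a,p)_+}{1+\sum_bS^i(b,p)_+}.
$$
The next lemma is the basic fact of defensive forecasting [18, 25], proved here with Nash's map [20].

**Lemma 1.** *The safe forecasts are exactly the fixed points of $\Psi_S$. In particular, a safe forecast exists.*

**Proof.** A safe forecast is clearly fixed. Let $p$ be fixed, and suppose that $\sigma:=\sum_bS^i(b,p)_+>0$ for some $i$. Then $p^i(a)=S^i(a,p)_+/\sigma$ for all $a$, so the left side of (5) is positive. This is a contradiction. Existence follows from Brouwer's theorem. ∎

### Mixing

A *test* for player $i$ is a continuous function $f:A_i\times\mathbf P\to[0,1]$. Write
$$
\bar f(p):=\sum_ap^i(a)f(a,p),\qquad g_t(f):=\bar f(p_t)-f(a_t^i,p_t)\in[-1,1].
$$
Suppose that each player has nonempty finite sets of tests $\mathcal T_1,\mathcal T_2,\dots$. We omit the player's index when it is clear.

For each player, Skeptic opens an *account* $\alpha=(k,f,l)$ for every $k\ge1$, $f\in\mathcal T_k$ and integer $l>k$. The capital in this account is
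$$
w_0(\alpha):=\frac{2^{-k}}{|\mathcal T_k|\,l(l-1)},\qquad
w_t(\alpha):=w_{t-1}(\alpha)\Bigl(1+\frac{g_t(f)}l\Bigr). \tag{6}
$$
Mixtures of nonnegative capital processes were used for defensive forecasting in [24], and the product update appears in [5].

All the capitals are positive. Their sum $\mathcal K_t^i$ satisfies $\mathcal K_0^i=\sum_k2^{-k}/k\le1$ and $\mathcal K_t^i\le\frac32\mathcal K_{t-1}^i$. Therefore the series
$$
S_t^i(a,p):=\sum_{\alpha=(k,f,l)}\frac{w_{t-1}(\alpha)}l\bigl(\bar f(p)-f(a,p)\bigr) \tag{7}
$$
converges uniformly and defines a bet $S_t$. Write $V_t:=V_{S_t}$. In the next two lemmas we assume that the forecasts satisfy
$$
\sum_{t=1}^\infty V_t(p_t)\le1. \tag{8}
$$
Since $\mathcal K_t^i=\mathcal K_{t-1}^i+S_t^i(a_t^i,p_t)$, this implies $\mathcal K_t^i\le2$ for all $i$ and $t$.

**Lemma 2.** *For all $k\ge1$, $f\in\mathcal T_k$, $l>k$ and $T$,*
$$
\sum_{t=1}^Tg_t(f)\le\frac1l\sum_{t=1}^Tg_t(f)^2+l\ln\bigl(2^{k+1}|\mathcal T_k|\,l^2\bigr).
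$$

**Proof.** Take logarithms in $w_T(k,f,l)\le2$, and use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. ∎

The restriction $l>k$ was made for the sake of the following lemma.

**Lemma 3.** $\displaystyle\max_{i,a,p}|S_{t+1}^i(a,p)-S_t^i(a,p)|\to0$ *as $t\to\infty$.*

**Proof.** Fix $i$. By (6) and (7), the absolute difference is at most
$$
\sum_{\alpha=(k,f,l)}l^{-2}\,w_{t-1}(\alpha)\,|g_t(f)|.
$$
The accounts with $l>l_0$ contribute at most $2/l_0^2$, and only finitely many accounts have $l\le l_0$. It is therefore enough to show that $w_{t-1}(\alpha)|g_t(f)|\to0$ for each $\alpha=(k,f,l)$.

For $|x|\le1/2$ we have $(1+x/2)^2\ge(1+x)(1+x^2/6)$. Hence
$$
\left(\frac{w_T(k,f,2l)}{w_0(k,f,2l)}\right)^2\ge\frac{w_T(\alpha)}{w_0(\alpha)}\prod_{t=1}^T\Bigl(1+\frac{g_t(f)^2}{6l^2}\Bigr).
$$
The left side is bounded in $T$. If $\sum_tg_t(f)^2=\infty$, it follows that $w_T(\alpha)\to0$. Otherwise $g_t(f)\to0$. Both factors are bounded, so in either case their product tends to zero. ∎

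### Choosing among safe forecasts

Consider the closed balls in $\mathbf P$ with rational centres and positive rational radii. List them as $B_1,B_2,\dots$, with every ball occurring infinitely often. Put $\omega(r):=e^{-1/r}$ for $r>0$ and $\omega(0):=0$.

The algorithm works in *stages*. In stage $\kappa$ it tries to stay in $B_\kappa$, and a counter $H$ measures how much its forecasts have moved. Each index $j$ also entitles it to one *visit* to a nearly safe forecast in $B_j$.

> **Defensive forecasting in stages**
>
> **Parameter:** the sets $\mathcal T_1,\mathcal T_2,\dots$ for each player.
>
> Set $\kappa:=1$ and $H:=0$, fix any $p_0\in\mathbf P$, and mark all indices unused. In each round $t=1,2,\dots$:
>
> 1. Define $S_t$ by (7). While $B_\kappa$ contains no safe forecast, increase $\kappa$ by one and set $H:=0$.
> 2. If some unused $j\le\kappa$ has $\min_{B_j}V_t\le2^{-j}$, take the least such $j$, mark it used, and output a minimizer $p_t$ of $V_t$ on $B_j$. This round is a visit. Otherwise output a safe $p_t\in B_\kappa$.
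> 3. Add $\omega(\|p_t-p_{t-1}\|)$ to $H$. If $H>3\kappa$, increase $\kappa$ by one and set $H:=0$.
> 4. Read the actions and update the capitals by (6).

In step 2 we take the lexicographically least point of the relevant compact set. The loop in step 1 ends by Lemma 1, because $\mathbf P$ itself occurs infinitely often in the list. Each index is used at most once, so $\sum_tV_t(p_t)\le\sum_j2^{-j}=1$. Thus (8) holds, and Lemmas 2 and 3 apply.

We need the fixed-point index [13]. It assigns an integer $\operatorname{ind}(\Psi,O)$ to each continuous $\Psi:\mathbf P\to\mathbf P$ and each relatively open $O\subseteq\mathbf P$ whose relative boundary contains no fixed point. It has the following properties.

- If the index is nonzero, then $O$ contains a fixed point.
- If finitely many disjoint open sets contain all the fixed points, their indices sum to $1$.
- The index is constant along a homotopy that has no fixed points on the boundary of $O$.

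**Lemma 4.** *Run the algorithm on any sequence of actions. Suppose that $E\subseteq\mathbf P$ is finite and nonempty, and that*
$$
W:=\sum_{t=1}^\infty\omega\bigl(2\operatorname{dist}(p_t,E)\bigr)<\infty .
$$
*Then $p_t$ converges to a point of $E$.*

**Proof.** The hypothesis gives $\operatorname{dist}(p_t,E)\to0$. If there is a last stage, then $H$ stays bounded during it, so $\|p_t-p_{t-1}\|\to0$. As $E$ is finite, convergence follows.

Suppose instead that $\kappa\to\infty$. Choose $\rho>0$ so that distinct points of $E$ are more than $6\rho$ apart. Let $O_e$ be the open ball of radius $\rho$ around $e$ in $\mathbf P$, and put $D:=\mathbf P\setminus\bigcup_{e\in E}O_e$.

*Step 1: there is $c_0>0$ such that $V_t\ge c_0$ on $D$ for all large $t$.* Otherwise, by compactness, there are rounds $t_1<t_2<\cdots$ and points $z_\nu\to z$ in $D$ with $V_{t_\nu}(z_\nu)\to0$. Choose a listed ball $B$ that is a neighbourhood of $z$ and is disjoint from $E$.

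Fix $j$ with $B_j=B$. In round $t_\nu$, for every large $\nu$, we have $j\le\kappa$ and $\min_BV_{t_\nu}\le2^{-j}$. If $j$ is still unused, such a round uses an index that is at most $j$. Hence $j$ is eventually used. There are infinitely many such $j$, so infinitely many forecasts lie in $B$. This contradicts $\operatorname{dist}(p_t,E)\to0$.

*Step 2: some $O_e$ contains a safe forecast in every sufficiently late round.* By Step 1 and Lemma 3, there is $t_0$ such that, for $t\ge t_0$, none of the bets
$$
(1-\tau)S_t+\tau S_{t+1},\qquad0\le\tau\le1,
$$
has a safe forecast in $D$. The set $D$ contains the boundary of each $O_e$. By Lemma 1 and homotopy invariance, $\operatorname{ind}(\Psi_{S_t},O_e)$ does not depend on $t\ge t_0$. These indices sum to $1$ over $e\in E$. Fix $e$ with a nonzero index. Then $O_e$ contains a safe forecast in every round $t\ge t_0$.

*Step 3: some stage never ends.* Choose a listed ball $B$ that contains $O_e$ and lies within distance $3\rho$ of $e$. For points of $B$, the nearest point of $E$ is $e$. Since $\omega$ is increasing,
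$$
\omega(\|p-p'\|)\le\omega\bigl(2\operatorname{dist}(p,E)\bigr)+\omega\bigl(2\operatorname{dist}(p',E)\bigr)\qquad(p,p'\in B). \tag{9}
$$
Take a stage $\kappa\ge2W+1$ that begins after round $t_0$ and has $B_\kappa=B$. By Step 2 it cannot end for lack of a safe forecast.

Every term added to $H$ is less than $1$. One term comes from the first round of the stage. The stage contains at most $\kappa$ visits, and each affects at most two terms. By (9), the remaining terms sum to at most $2W$. Hence
$$
H\le1+2\kappa+2W\le3\kappa
$$
throughout the stage, and it never ends. This contradicts $\kappa\to\infty$. ∎

## 6 Proofs of the main results

### The tests

For integers $j\ge1$ and real $r\ge0$, put $h_j(r):=\min\{1,(2^jr-1)_+\}$. This function increases from $0$ to $1$ on $[2^{-j},2^{1-j}]$, and
$$
\sum_{j\ge1}2^{-j}h_j(r)=\min\{r,1\}. \tag{10}
$$

Fix a player $i$, with approximating sets $\mathcal N_k$. Let $\mathcal T_k$ consist of the following tests.

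1. The functions $h_j(r_v(a,p))$, for $1\le j\le k$ and $v\in\mathcal N_k$.
2. The indicators of $a\in Y$, for $Y\subseteq A_i$.
3. The $k$th member of a fixed sequence that is uniformly dense in the set of all tests.
4. The functions
$$
h_j\bigl(\|p^i-\beta_{\mu,v}(p)\|\bigr)\,\frac{p^i(a)}{p^i(a)+\beta_{\mu,v}(p)(a)},
$$
for $1\le j\le k$, $v\in\mathcal N_{2k}$, and $\mu$ a multiple of $2^{-k}$ in $[0,2^k]$.

All these functions are continuous, since logit probabilities are positive. Their number is at most
$$
k2^{dk}+2^d+1+k(4^k+1)4^{dk}\le2^{7dk}.
$$
Our strategy is the algorithm of §5 with these tests. Lemma 2 becomes
$$
\sum_{t=1}^Tg_t(f)\le\frac1l\sum_{t=1}^Tg_t(f)^2+l\,(7dk+2\ln l)\qquad(f\in\mathcal T_k,\ l>k). \tag{11}
$$

### Proof: Part I

We prove Theorem 1. Fix $u$, $T$ and $s$, and put $\theta:=2^{-s}$. For each $j\ge1$ set
$$
k:=j+s+1,\qquad l:=2^s(j+2).
$$
Then $l>k$, $1/l\le\theta/3$, and $\ln l\le k\le s(j+2)$. Choose $v\in\mathcal N_k$ within $2^{-k}$ of $u$, so that $|r_u-r_v|\le\theta2^{-j}$ everywhere. The test $f_j:=h_j(r_v)$ belongs to $\mathcal T_k$ and satisfies
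$$
h_j\Bigl(\frac{r_u}{1+\theta}\Bigr)\le f_j\le h_j\Bigl(\frac{r_u}{1-\theta}\Bigr). \tag{12}
$$
Indeed, if the left side is positive, then $2^{-j}<r_u/(1+\theta)$, and so $r_v\ge r_u-\theta2^{-j}\ge r_u/(1+\theta)$. If $f_j$ is positive, then $2^{-j}<r_v$, and so $r_u\ge(1-\theta)r_v$.

We have $g_t(f_j)^2\le\bar f_j(p_t)+f_j(a_t^i,p_t)$. Therefore (11) gives
$$
\Bigl(1-\frac\theta3\Bigr)\sum_{t=1}^T\bar f_j(p_t)\le\Bigl(1+\frac\theta3\Bigr)\sum_{t=1}^Tf_j(a_t^i,p_t)+9ds2^s(j+2)^2 .
$$
Multiply by $2^{-j}$ and sum over $j$. Using (10), (12) and $\sum_{j\ge1}2^{-j}(j+2)^2=18$, we obtain
$$
\frac{1-\theta/3}{1+\theta}\sum_{t=1}^T\bar r_u(p_t)\le\frac{1+\theta/3}{1-\theta}\sum_{t=1}^Tr_u(a_t^i,p_t)+162\,ds2^s .
$$
For $0\le\theta\le1/2$,
$$
\frac{1+\theta}{1-\theta/3}\le1.8,\qquad\frac{(1+\theta)(1+\theta/3)}{(1-\theta)(1-\theta/3)}\le1+7\theta .
$$
The second inequality holds because its left side is convex and takes the values $1$ and $4.2$ at the endpoints. This proves (1).

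For calibration, apply (11) with $l=\lceil\sqrt T\rceil$ to a fixed member $f$ of the dense sequence. It gives $\limsup_TT^{-1}\sum_{t\le T}g_t(f)\le0$. By uniform approximation, the same holds for every test. We may assume $|\phi|\le1$, and the tests $\frac12(1\pm\phi(p)\mathbf 1_{a=b})$, for $b\in A_i$, then give weak calibration.

For (2), put $\Lambda:=d+\ln T$. If $T<4\Lambda$, the trivial bound $2T$ suffices. Otherwise $l:=\lceil\sqrt{T/\Lambda}\rceil$ satisfies $2\le l\le\frac32\sqrt{T/\Lambda}\le T$. For each indicator $f\in\mathcal T_1$, (11) gives
$$
\sum_{t=1}^Tg_t(f)\le T/l+7l\Lambda\le11.5\sqrt{T\Lambda}.
$$
The norm in (2) is twice the largest of these sums. ∎

### Proof: Part II

We prove Theorem 2. Inequality (1) with $s=1$, summed over the players, gives (3). The function $\operatorname{Gap}$ is continuous on the compact set $\mathbf P$, so $p_t$ approaches its zero set $E$, the set of equilibria.

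Now let $E$ be finite. We use the Łojasiewicz inequality [3, Theorem 6.4]: if $\varphi$ and $\psi$ are continuous subanalytic functions on a compact subanalytic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^M\le K|\varphi|$ for some $M,K>0$.

Both $\operatorname{Gap}$ and $\operatorname{dist}(\cdot,E)$ are semialgebraic, so $\operatorname{dist}(p,E)^M\le K\operatorname{Gap}(p)$. The ratio $\omega(2r)/r^M$ is bounded for $r>0$. Hence (3) implies the hypothesis of Lemma 4, and $p_t$ converges to a point of $E$. By (2), the empirical frequencies have the same limit. ∎

### Proof: Part III

We prove Theorem 3. Let $j$ be the least integer with $2^{-j}\le\gamma/3$, and put
$$
k:=2j+6+\lceil\log_2(1+\lambda)\rceil .
$$
Choose $v\in\mathcal N_{2k}$ within $2^{-2k}$ of $u_i$, and a grid value $\mu\le2^k$ within $2^{-k}$ of $\lambda$. Then $|\lambda u_i-\mu v|\le2^{1-k}$ everywhere.

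The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, the $\ell_1$ norm of its derivative in a direction $z$ is the mean absolute deviation of $z$ under the softmax distribution, which is at most $\|z\|_\infty$. Therefore $y_t:=\beta_{\mu,v}(p_t)$ satisfies
$$
\|x_t^i-y_t\|\le2^{1-k}\le2^{-2j-5}. \tag{13}
$$

Let $f\in\mathcal T_k$ be the test of the fourth kind with these $j$, $v$ and $\mu$. Put
$$
\chi_t:=h_j(\|p_t^i-y_t\|),\qquad
\xi_t(a):=\frac{p_t^i(a)-y_t(a)}{2(p_t^i(a)+y_t(a))},\qquad
Q_t:=\sum_a\frac{(p_t^i(a)-y_t(a))^2}{p_t^i(a)+y_t(a)} .
$$
Then
$$
g_t:=g_t(f)=\chi_t\Bigl(\sum_bp_t^i(b)\xi_t(b)-\xi_t(a_t^i)\Bigr),\qquad|g_t|\le\chi_t.
$$
If $a_t^i$ were drawn from $y_t$, the mean of $g_t$ would be $\chi_tQ_t/2$. The mean of $g_t^2$ would be at most
$$
2\chi_t^2\sum_a\bigl(p_t^i(a)+y_t(a)\bigr)\xi_t(a)^2\le\chi_tQ_t/2 .
$$
By the Cauchy–Schwarz inequality, $Q_t\ge\frac12\|p_t^i-y_t\|^2$, which is at least $2^{-2j-1}$ when $\chi_t>0$. Since $|g_t-g_t^2/2|\le\frac32\chi_t$, (13) shows that under the true distribution
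$$
\mathbb E\bigl[g_t-g_t^2/2\mid\text{past}\bigr]\ge\chi_t\Bigl(2^{-2j-3}-\tfrac32\,2^{-2j-5}\Bigr)\ge2^{-2j-4}\chi_t .
$$
Take expectations in (11) with $l=k+1$, and let $T\to\infty$. This gives
$$
\mathbb E\sum_{t=1}^\infty\chi_t\le2^{2j+4}\cdot18dk^2 .
$$
If $\|x_t^i-p_t^i\|>\gamma$, then $\|y_t-p_t^i\|\ge2^{1-j}$ by (13), and so $\chi_t=1$. As $2^j<6/\gamma$, this proves (4).

Now suppose that all players are logit players and that the set $E$ of logit equilibria is finite. It is nonempty by Brouwer's theorem. Applying (4) with $\gamma=1,\frac12,\frac14,\dots$ shows that $\mathbb E\sum_t\|x_t^i-p_t^i\|^3<\infty$ for each $i$. Hence, almost surely,
$$
\sum_{t=1}^\infty\|\beta(p_t)-p_t\|^3<\infty .
$$
The map $\beta$ is real analytic, so the Łojasiewicz inequality gives $\operatorname{dist}(p,E)^M\le K\|\beta(p)-p\|$. The ratio $\omega(2r)/r^{3M}$ is bounded, so Lemma 4 applies on almost every path. Thus $p_t$ converges to a point of $E$, and $x_t=\beta(p_t)$ has the same limit.

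Given the past, the action profile in round $t$ has distribution $x_t^1\otimes\dots\otimes x_t^n$. The last assertion follows from the strong law for bounded martingale differences. ∎

### Proof: Part IV

For Proposition 1 we use the theorem of Göös and Rubinstein [12]: for some constant $\epsilon_0>0$, two parties who each know one utility of an $m\times m$ game need $m^{2-o(1)}$ bits of communication to find an $\epsilon_0$-equilibrium.

The reduction from dynamics to communication is standard [14]. Both parties compute $p_t$ from the past actions. Each sends her first best reply, together with one bit saying whether her gap at $p_t$ is at most $\epsilon_0$. If in every game one of the first $T$ forecasts is an $\epsilon_0$-equilibrium, they find it using at most $T(2\lceil\log_2m\rceil+2)$ bits. Hence $T\ge m^{2-o(1)}$. ∎

For Proposition 2 we use Babichenko's extension [2] of the lower bound in [16]. There are constants $K,\zeta,c'>0$ such that, for all large $k$, no randomized algorithm making at most $2^{c'k}$ evaluations can do the following with probability at least $1/2$ for every $K$-Lipschitz $F:[0,1]^k\to[0,1]^k$: find $z$ with $\|F(z)-z\|_\infty\le\zeta$. The Lipschitz condition refers to the supremum norm.

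Let $n=2k$ and $\epsilon_1:=\zeta^2/2$. Choose an integer $M$ with $M^{-2}\le\min\{\eta,\epsilon_1\}$. For $j\le k$, the game and the replies are as follows.

- Player $j$ has actions $\{0,1\}$ and utility $0$. She plays $1$ with probability $F_j(z)$, where $z:=(p^1(1),\dots,p^k(1))$.
- Player $k+j$ chooses $b\in\{0,1/M,\dots,1\}$ and has utility $1-(b-a^j)^2$. She rounds $z_j$ at random to an adjacent grid point, preserving its mean.

The game is polymatrix and does not depend on $F$. The reply rules are Lipschitz. If $a^j=1$ with probability $y$, the expected utility of $b$ is $1-y(1-y)-(b-y)^2$, so all shortfalls are at most $M^{-2}$.

Suppose that the mixed profile played is an $\epsilon_1$-equilibrium. The same formula gives, for every $j$,
$$
(z_j-F_j(z))^2\le\mathbb E\,(b-F_j(z))^2\le\epsilon_1+M^{-2}\le\zeta^2 .
$$
A round can be simulated, and the condition $\|F(z)-z\|_\infty\le\zeta$ checked, with one evaluation of $F$. The proposition follows with $c=c'/2$. ∎

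## 7 The algorithm

The strategy used in Theorems 1–3 can now be read off from the proofs.

> **Parameters:** the action sets and the approximating sets $\mathcal N_k$.
>
> For each player, form the four kinds of tests in §6 and open the accounts (6).
>
> FOR $t=1,2,\dots$:
>
> &emsp;Form the bet (7).
>
> &emsp;Choose $p_t$ by steps 1–3 of the algorithm in §5.
>
> &emsp;Read the actions, and multiply the capital of each account $(k,f,l)$ by $1+g_t(f)/l$.
>
> END FOR.

The stages and visits serve only to obtain convergence to a single point. Theorem 1 and the bounds (3) and (4) remain true if Forecaster outputs any safe forecast in each round.

The strategy is not computationally efficient, and some inefficiency is probably unavoidable, for the reason found in [15]. If forecasts satisfying Corollary 1 could be computed in time polynomial in $m$ and $t$, then an $\epsilon$-equilibrium of any two-player game could be found in time polynomial in $m$ and $1/\epsilon$. Every problem in PPAD would then be solvable in polynomial time [6].

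## 8 Directions of further research

### Joint frequencies

For exact best replies, Theorem 2 controls each player's frequencies separately. The actions of different players may remain correlated through small fluctuations of the forecasts. It would be interesting to know whether a forecasting strategy can remove this correlation in all two-player games, as ours does for logit players.

### Components of equilibria

If all utilities are zero, the players can produce frequencies that do not converge, and then calibrated forecasts cannot converge either. Some restriction is therefore needed in the last part of Theorem 2. We do not know whether, in every game, the forecasts can be made to approach a single connected component of the equilibrium set while retaining (3).

### Optimality

Proposition 1 leaves a factor of $m^{o(1)}$ for two players. For a fixed number $n\ge3$ of players, (3) gives $O(m^n)$, and we do not have a matching lower bound.
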